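\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\Pb}{\mathbb P}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Reg}{\mathfrak R}
\newcommand{\ft}{\mathfrak t}
\newcommand{\cB}{\mathcal B}
\newcommand{\tO}{\widetilde{\mathcal O}}

\title{The Drifting Exponent Determines Minimax Regret\\ in Non-stationary Reinforcement Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee et al.\ (NeurIPS 2023) study a Markov decision process (MDP) that drifts in wall-clock time. They describe the drift by a budget $B$ and an exponent $\alpha$: spacing the $K$ episodes $\Delta$ time units apart raises the budget to at most $\Delta^\alpha B$. Their dynamic regret bound, like the best known variation-budget bounds, has order $B^{1/3}K^{2/3}$ whatever the exponent. We show that when their growth condition holds on average over the starting time, the exponent determines the rate. With $S$ states, $A$ actions and effective horizon $\bar H$, the minimax regret is
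\[
\bar H\Big(\sqrt{SAK}+(SA\Delta)^{\frac{\alpha}{2\alpha+1}}B^{\frac1{2\alpha+1}}K^{\frac{2\alpha}{2\alpha+1}}\Big),
\]
capped at $\bar HK$, up to logarithms and a remainder that is of lower order for $\alpha>0$. This improves on $B^{1/3}K^{2/3}$ for every $\alpha<1$. One algorithm attains the rate without knowing $B$ or $\alpha$, using at most one planning pass per episode. Its main device is a randomized replay of past policies, which makes the leading cost of drift independent of $S$ and $A$. We also prove that no choice of window length lets the sliding-window forecaster attain these rates.
\end{abstract}

\section{Introduction}

A reinforcement learning (RL) agent in a changing environment must decide how long its data stay useful. The standard summary of change is the variation budget $B$, the sum of the distances between consecutive MDPs. An agent that remembers $w$ episodes pays about $K/\sqrt w$ for noise and at most $wB$ for drift. Balancing the two gives regret $B^{1/3}K^{2/3}$, which cannot be improved if the budget is the only constraint \cite{besbes,mao,chenluo}.

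Lee et al.\ \cite{lee23} observed that the budget depends on the agent's \emph{tempo}, the wall-clock time $\Delta$ between episodes. They assume that it grows at most like $\Delta^\alpha$. Their Theorems 1 and 2 give a regret bound of the form
\begin{equation}\label{eq:old}
\tO\big(w\,B(\Delta)+K/\sqrt w\big)+\varepsilon(\Delta)\,K ,
\end{equation}
where $\varepsilon(\Delta)$ is a policy optimization error and the size of the MDP is suppressed. Their Theorem 3 selects $\Delta$ by minimizing an upper bound of this kind. The exponent $\alpha$ enters only this last step, and it leaves the powers $1/3$ and $2/3$ unchanged.

An example shows what is lost. Suppose that a robot's target performs a random walk with steps of size $K^{-1/2}$. Suppose also that in $\sqrt K$ scattered episodes a fault makes the dynamics arbitrary. Then $B\approx\sqrt K$, and the known rate is $K^{5/6}$. Yet over $w$ episodes the target moves only $\sqrt w$ times as far as it does in one, and the faults do not accumulate at all. The drift term should be $\sqrt w\,B$, which suggests regret $K^{3/4}$.

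Two obstacles stand in the way. First, the drift is small only on average. An optimistic agent may collect all its samples of an action during a short bad period and then discard that action. Known corruption-robust methods pay a factor $SA$ on the drift to prevent this \cite{wdz}. Second, the right window depends on $\alpha$ and $B$. The agent must find it from data in which brief faults resemble lasting changes.

We address the first obstacle with a \emph{replay optimizer} (Proposition \ref{prop:replay}) and the second with a \emph{window optimizer}. Together they replace $wB$ in \eqref{eq:old} by the actual displacement of the environment over $w$ episodes, at the best $w$ in hindsight (Theorem \ref{thm:main}). This yields the rate in the abstract (Theorem \ref{thm:upper}). A matching lower bound (Theorem \ref{thm:lower}) then gives the true price of each tempo. To our knowledge, these are the first minimax rates for MDPs with $\alpha<1$. The closest earlier result is that of Suk \cite{suk}, for bandits under a pointwise H\"older condition. Appendix \ref{app:related} discusses related work, and Appendix \ref{app:proofs} contains all proofs.

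\medskip\noindent\textbf{Notation}

We write $[n]=\{1,\dots,n\}$ and $y_+=\max\{y,0\}$, and we use $x=(s,a)$ for a state-action pair. For a distribution $P$, the mean and variance of a function $f$ are $Pf$ and $\Var_P(f)$. The letters $c,C$ denote positive absolute constants that may change between lines. The symbol $\tO$ hides an absolute constant and a fixed power of $\log(SA\bar HK/\delta)$, where $\delta$ is the failure probability.

\section{Problem statement: Drift on many time scales}

\subsection{Time-elapsing MDP}

We use the model of \cite{lee23}. At wall-clock time $\ft\in[T]$ the environment is an MDP $M_\ft=(P_\ft,R_\ft)$. It has $S$ states, $A$ actions, horizon $H$, discount $\gamma\in[1/2,1]$, and a fixed initial distribution. Rewards lie in $[0,1]$ and have mean $R_\ft(x)$. The sequence $(M_\ft)$ is unknown and is fixed before play. The effective horizon is $\bar H=\min\{H,1/(1-\gamma)\}$.

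Before play the agent selects times $\ft_1<\dots<\ft_K$, with $K\ge3$. In episode $k$ it runs a Markov policy $\pi^k$ in $M_{(k)}=M_{\ft_k}$ and observes the trajectory. Policies may depend on the step within the episode. If $J_M(\pi)$ is the expected discounted return of $\pi$ in $M$, the dynamic regret is
\[
\Reg=\sum_{k=1}^K\Big(\max_\pi J_{M_{(k)}}(\pi)-J_{M_{(k)}}(\pi^k)\Big).
\]

\subsection{Multiscale variation budget}

We measure change by
\[
d(M,M')=\max_x|R(x)-R'(x)|+\bar H\max_x\|P(\cdot|x)-P'(\cdot|x)\|_1 .
\]

\begin{definition}[Multiscale budget]
For an integer $u\ge1$ and a real $w\ge1$, let
\[
\omega(u)=\sum_{k=1}^{K-u}d(M_{(k)},M_{(k+u)}),\qquad \cB(w)=\max_{u\le w}\omega(u).
\]
\end{definition}

Thus $\cB(1)=B_r+\bar HB_p$ combines the usual reward and transition budgets. The function $\omega$ is subadditive, so $\cB(w)\le w\cB(1)$. Our main theorem needs no condition on $\cB$. To obtain explicit rates we use the following one.

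\begin{assumption}[Drifting exponent]\label{ass}
There are $\alpha\in[0,1]$ and $B>0$ such that, for all lags $\ell<T$,
\begin{equation}\label{eq:ass}
\frac KT\sum_{\ft=1}^{T-\ell}d(M_\ft,M_{\ft+\ell})\le \ell^\alpha B .
\end{equation}
\end{assumption}

The assumption allows jumps and isolated outliers of any size. Exponents above one add nothing, because \eqref{eq:ass} at $\ell=1$ implies it for all $\ell$ with $\alpha=1$.

\begin{remark}[Relation to the assumption of Lee et al.]\label{rem}
With $K$ fixed, \cite{lee23} use the inequality $\sum_{k=1}^{K-1}d(M_{\ft+(k-1)\ell},M_{\ft+k\ell})\le\ell^\alpha B$. Condition \eqref{eq:ass} is the version averaged over the start $\ft$.

If their inequality holds for every such schedule in $[T]$, then \eqref{eq:ass} holds with $4B$ for all $\ell\le T/K$. Indeed, each residue class modulo $\ell$ has some number $n\ge K-1$ of increments, and at most $2n/(K-1)$ schedules cover them. Theorem \ref{thm:upper} uses only lags below $K\Delta$, so this suffices when $T\ge K^2\Delta$.

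Some control over the start is necessary. An environment that freezes at time $K$ satisfies their inequality at $\ft=1$ with $\alpha=0$, however it spends its budget beforehand.
\end{remark}

\section{Replay optimizer}

We describe the algorithm in a \emph{normalized model}. There $\gamma=1$, the initial state $s_0$ is fixed, rewards lie in $[0,1/H]$, and
\[
d(M,M')=H\max_x|R(x)-R'(x)|+H\max_x\|P(\cdot|x)-P'(\cdot|x)\|_1\le3H .
\]
Appendix \ref{app:prelim} reduces the general model to this one. Propositions \ref{prop:replay}--\ref{prop:count} concern the normalized model. Put
\[
D=\lceil\log_2K\rceil+1,\qquad \iota=c_2\log(SAHK/\delta)\ge D,\qquad \lambda=c_1\iota^3,\qquad \psi(m)=\sqrt{SAm}.
\]
Here and below $c_0,c_1,c_2$ are sufficiently large absolute constants. Let $m_0$ be the least power of two that is at least $4S^3A(A+H)^2$, and let $\kappa=\sqrt{m_0/(SA)}$. Then
\begin{equation}\label{eq:kappa}
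2S(A+H)\le\kappa\le3S(A+H),\qquad \psi(m_0)=SA\kappa=m_0/\kappa .
\end{equation}

The optimizer $\texttt{Replay}(m)$, for $m_0\le m\le K$, computes policies $\pi_1,\pi_2,\dots$ and plays one batch of episodes after each.

\subsection{Replay schedule}

Let $\ell_i$ be the largest power of two dividing $i$, and let $G_i=\{i-\ell_i+1,\dots,i\}$. Batch $i$ has $\ell_i$ episodes. Each of them uses a policy whose index is drawn independently and uniformly from $G_i$.

The binary expansion of $i-1$ partitions $[i-1]$ into the sets $G_j$ with $j$ in
\[
\mathcal P(i)=\{j: j\le i-1<j+\ell_j\}.
\]
Policy $\pi_i$ is computed from the batches $j\in\mathcal P(i)$ only. Each past policy is therefore represented once in expectation. The older the policy is, the longer the period over which its sample is spread.

\subsection{Optimistic planning}

Let $N_i(x)$, $\widehat P(\cdot|x)$ and $\widehat R(x)$ be the counts and empirical means in those batches. Set $\eta=\sqrt{SA/m}$, $z=\iota/\eta$ and $V_H=0$. For $h=H-1,\dots,0$, compute
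\[
Q_h(x)=\min\Big\{1,\ \widehat R(x)+\widehat P(\cdot|x)V_{h+1}+\eta\Var_{\widehat P(\cdot|x)}(V_{h+1})+\frac{c_0z}{N_i(x)}\Big\},\qquad V_h(s)=\max_aQ_h(s,a),
\]
with $Q_h(x)=1$ if $N_i(x)=0$. The policy $\pi_i$ is deterministic and greedy for $Q$. Its \emph{optimistic value} is $\bar v_i=V_0(s_0)$. In episode $t$, let $U_t$ be the optimistic value of the policy played, and let $X_t\in[0,1]$ be the realized return.

\begin{proposition}[Cost of average drift]\label{prop:replay}
Run $\texttt{Replay}(m)$ on a fixed sequence of $n\le m$ models $M_1,\dots,M_n$. Let $M$ be a fixed model with optimal value $v$, and let $d_t=d(M_t,M)$. Suppose that $\sum_td_t^2\le\psi(m)/\kappa$. With probability at least $1-\delta/K^4$:
\begin{itemize}
\item[(a)] $\sum_t(v-U_t)_+^2\le\lambda\psi(m)/\kappa$;
\item[(b)] $\sum_t(v-U_t)_+\le\frac\lambda2\big(\psi(m)+\sum_td_t\big)$;
\item[(c)] $\sum_{t\le n'}(U_t-X_t)\le\frac\lambda2\big(\psi(m)+\sum_td_t\big)$ for every $n'\le n$.
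\end{itemize}
\end{proposition}

The coefficient of $\sum_td_t$ is only logarithmic in the size of the MDP. The reason is that within a batch, the visits to a pair $x$ can be correlated with $d_t$ only through the drift itself. That correlation is of order $d_t^2$.

\section{Window optimizer}

\subsection{Incumbents and challengers}

Group the episodes into \emph{rounds} of $D$ consecutive episodes. Episode $(t,j)$, for $0\le j<D$, is \emph{lane} $j$ of round $t$. A \emph{node} is a dyadic interval $\{(r-1)2^j+1,\dots,r2^j\}\subseteq[\lfloor K/D\rfloor]$ of length at least $m_0$. Maximal nodes are \emph{roots}, and nodes of length $m_0$ are \emph{leaves}. The \emph{weight} of a node $I$ is $\psi_I=\psi(|I|)$.

The full algorithm calls $\texttt{Split}(J)$ on each root $J$ in turn, and plays the remaining episodes arbitrarily. If $J$ has already ended, $\texttt{Split}(J)$ returns at once. Otherwise it starts at the current round $t_0\in J$ and acts as follows until $J$ ends.

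\medskip\noindent\textbf{(1) Play.} A fresh copy of $\texttt{Replay}(|J|)$, the \emph{incumbent}, runs on lane $0$. Its optimistic value in round $t$ is $U_t$. The return on lane $j$ is $X_{t,j}$. Any idle lane repeats the incumbent's policy of that round.

\medskip\noindent\textbf{(2) Challenge.} When a node $I\subseteq J$ begins, launch with probability $\psi_I/\psi_J$ a fresh copy of $\texttt{Replay}(|I|)$ on lane $j=\log_2|I|$. Drop this \emph{challenger} as soon as its running sum of $X_{t,0}-X_{t,j}$ exceeds $3\lambda\psi_I$. It \emph{wins} if it completes $I$ without being dropped and $\sum_{t\in I}(X_{t,j}-U_t)\ge\lambda\psi_I$.

\medskip\noindent\textbf{(3) Dismiss.} After a round, dismiss the incumbent and stop its challengers if either of the following holds:
\begin{itemize}
\item more than $10\iota$ of its challengers have won;
\item the running sum of $U_t-X_{t,0}$ since $t_0$ exceeds $\lambda\psi_J$.
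\end{itemize}
Then call $\texttt{Split}$ on the two halves of $J$ in order. If $J$ is a leaf, finish it instead with one arbitrary policy on all lanes.

\subsection{Theoretical analysis}

\begin{theorem}[Dynamic regret]\label{thm:main}
Let $\Lambda=S^3(A+\bar H)^3$. For every environment and every fixed schedule, with probability at least $1-\delta$, the algorithm has $\Reg=\tO\big(\bar H(\Reg_{\rm main}+\Reg_{\rm rem})\big)$, where
\begin{align*}
\Reg_{\rm main}&=\sqrt{SAK}+\inf_{w\ge1}\Big\{K\sqrt{SA/w}+\cB(w)\Big\},\\
\Reg_{\rm rem}&=\Lambda\Big(1+\inf_{w\ge1}\big\{Kw^{-2/3}+\cB(w)\big\}\Big).
\end{align*}
The algorithm receives no information about the drift.
\end{theorem}

The theorem improves \eqref{eq:old} in three ways. The term $w\cB(1)$ becomes $\cB(w)$. The window needs no tuning. The term linear in $K$ also disappears, for the simple reason that we plan exactly in the estimated model. The remainder has a large prefactor, but it contains $w^{-2/3}$ in place of $w^{-1/2}$.

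The proof charges regret to the nodes on which the environment is far from constant.

\begin{definition}[Regular and calm nodes]
Let $M_I$ be the average of the models over the $D|I|$ episodes of a node $I$. With sums over those episodes, call $I$ \emph{regular} if $\sum_kd(M_{(k)},M_I)^2\le\psi_I/(D\kappa)$. Call it \emph{calm} if it is regular and $\sum_kd(M_{(k)},M_I)\le\psi_I$. Let $\Phi_1$ be the total weight of the nodes that are not calm, and $\Phi_2$ that of the nodes that are not regular.
\end{definition}

\begin{proposition}[Regret in terms of nodes]\label{prop:split}
With probability at least $1-\delta$,
\[
\Reg\le C\iota^5\big(\sqrt{SAK}+\Phi_1+\kappa\Phi_2+\cB(1)+m_0\big).
\]
\end{proposition}

\begin{proposition}[Counting nodes]\label{prop:count}
For every sequence of models,
\[
\Phi_1\le\Phi_2+2D\inf_{w\ge1}\Big\{K\sqrt{SA/w}+\cB(w)\Big\},\qquad
\Phi_2\le28D^2\kappa H\inf_{w\ge1}\big\{Kw^{-2/3}+\cB(w)\big\}.
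\]
\end{proposition}

\subsection{Optimal tempo}

Fix a tempo $\Delta\in\mathbb N$ with $K\Delta\le T$. The agent uses $\ft_k=\ft_1+(k-1)\Delta$. It draws $\ft_1$ uniformly from
\[
\{rK\Delta+j:\ 0\le r<\lfloor T/(K\Delta)\rfloor,\ j\in[\Delta]\}.
\]
If $T=K$, this is just the schedule $1,\dots,K$. Define
\[
b=\frac{\Delta^\alpha B}K,\qquad
\mathfrak r(\Delta)=\min\Big\{K,\ \sqrt{SAK}+(SA\Delta)^{\frac{\alpha}{2\alpha+1}}B^{\frac1{2\alpha+1}}K^{\frac{2\alpha}{2\alpha+1}}\Big\}.
\]

\begin{theorem}[Upper bound at every tempo]\label{thm:upper}
Under Assumption \ref{ass}, the algorithm with $\delta=1/K$ satisfies
\[
\E\,\Reg=\tO\Big(\bar H\,\mathfrak r(\Delta)+\bar H\Lambda\big(1+Kb^{\frac2{3\alpha+2}}\big)\Big).
\]
\end{theorem}

\begin{theorem}[Lower bound at every tempo]\label{thm:lower}
Let $S\ge3$, $A\ge2$, $H\ge2$, $\alpha\in[0,1]$ and $B>0$. Consider any agent whose schedule is chosen before play, possibly at random, and has gaps at least $\Delta$. Some environment satisfying Assumption \ref{ass} forces $\E\,\Reg\ge c\,\bar H\,\mathfrak r(\Delta)$, even if the agent knows $\alpha$ and $B$.
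\end{theorem}

The drift term of $\mathfrak r(\Delta)$ is at least $Kb^{1/(2\alpha+1)}$, and $\frac2{3\alpha+2}-\frac1{2\alpha+1}\ge\frac\alpha{15}$. Together with the trivial bound $\Reg\le\bar HK$, this shows that the two theorems match up to logarithms in two senses.
\begin{itemize}
\item For fixed $S,A,\bar H$, they match for all $K,B,\Delta$ and all $\alpha\in[0,1]$.
\item If $\alpha>0$, $K\ge\Lambda^2$ and $b\le\Lambda^{-15/\alpha}$, they also match in $S$, $A$ and $\bar H$.
\end{itemize}
At $\Delta=1$ the drift term has order $B^{1/3}K^{2/3}$ for $\alpha=1$, order $\sqrt{BK}$ for $\alpha=1/2$, and order $B$ for $\alpha=0$.

Slowing the agent by a factor $\Delta$ affects the drift term exactly as multiplying the number of actions by $\Delta$ would. In \cite{lee23}, one time unit pays for a policy iteration, including a policy evaluation. Our algorithm needs at most one backward pass per episode, which has the cost of an exact policy evaluation up to logarithms. It can therefore run at $\Delta=1$, and this tempo is minimax optimal in both senses above.

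\section{Discussions}

\subsection{Retuning the sliding window is not enough}

One might hope to get the same rates from the forecaster of \cite{lee23} with a longer window. Take one state, two actions, $H=1$, noiseless rewards and regularization parameter $1$. With exact planning, that forecaster plays an action maximizing
\begin{equation}\label{eq:sw}
\frac{\Sigma(a)}{1+N(a)}+\frac\beta{\sqrt{1+N(a)}} .
\end{equation}
Here $N(a)$ and $\Sigma(a)$ are the count and total reward of $a$ in the last $w$ episodes. Ties are broken deterministically.

\begin{proposition}[Sliding-window barrier]\label{prop:sw}
Let $\beta\ge1$, $w\ge10$ and $32\beta^2\le B\le K$. There is an environment with $\cB(u)\le B$ for all $u$ on which rule \eqref{eq:sw} has regret at least $B^{1/3}K^{2/3}/64$.
\end{proposition}

With $T=K$, this environment satisfies Assumption \ref{ass} for every $\alpha$. On it, Theorem \ref{thm:main} gives regret $\tO(\sqrt K+B)$.

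\subsection{Limitations}

The dependence on $S,A,\bar H$ is sharp only when the remainder is dominated. We do not establish it at $\alpha=0$, and we have not optimized $\Lambda$ or the logarithms. Optimality refers to the combined budget for rewards and transitions. Finally, replay relies on the environment being fixed in advance.

\section{Conclusion}

The exponent that governs how drift accumulates in wall-clock time also governs the minimax regret, and an agent can attain that regret without knowing it. Two questions remain open here: whether the remainder in Theorem \ref{thm:main} can be removed for $\alpha>0$, and whether replay has the same effect under function approximation.

\appendix

\section{Related Works}\label{app:related}

\noindent\textbf{Variation budgets in RL.} Sliding windows and restarts are analyzed in \cite{cheung,mao}. Chen and Luo \cite{chenluo} obtain minimax dependence on the budgets for goal-oriented problems and discuss the finite-horizon case. Wei and Luo \cite{weiluo} remove the need to know the budget, and \cite{darling} treats piecewise-stationary MDPs. These guarantees depend on $\cB(1)$ or on the number of changes, so they do not improve when $\alpha<1$. The sequel \cite{lee24} to \cite{lee23} optimizes an upper bound over update and pause durations.

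\medskip\noindent\textbf{H\"older drift in bandits.} Suk \cite{suk} proves the adaptive minimax rate for bandits whose gaps are H\"older in time. Our rate has the same exponents, and our lower bound carries the usual block construction \cite{besbes,suk} over to MDPs. Our upper bound handles unknown drifting transitions and assumes only a bound on average increments.

\medskip\noindent\textbf{Corruption-robust RL.} Corrupted transitions are studied in \cite{lyk,wdz}. Wei, Dann and Zimmert \cite{wdz} obtain regret of order $\sqrt{SAm}+S^2A+SA\sum_td_t$, up to horizon factors and logarithms. Restarting their algorithm at a period tuned to $\alpha$ and $B$ would already give our exponents of $B$ and $K$. That route needs both parameters and loses a factor $(SA)^{1/(2\alpha+1)}$. Theorem \ref{thm:upper} avoids both costs.

\medskip\noindent\textbf{Borrowed techniques.} Random exploration at many scales goes back to \cite{ago}. Our two dismissal tests are modeled on those of \cite{weiluo}. Zhang \cite{mzhang} accumulates the improvements of dyadic subroutines over a main learner in adversarial bandits, which is close to our counting of wins. The replay schedule uses the binary decomposition of \cite{bs,fenwick}. The planning analysis uses the total-variance argument of \cite{azar} and a monotone bonus in the spirit of \cite{mvp}. Counting dyadic intervals by their oscillation is classical in nonlinear approximation \cite{birman}.

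\section{Proof of Theoretical Analysis}\label{app:proofs}

\subsection{Preliminaries}\label{app:prelim}

\noindent\textbf{Normalization.} Let $H'=\min\{H,\lceil\bar H\log K\rceil\}$. Ignoring all steps after the first $H'$ changes any value by at most $\bar H/K$. Add a start state that leads to the initial distribution, and an absorbing sink. Both have zero reward. After each real step, the agent records a move to the sink with probability $1-\gamma$. It then keeps following its policy but discards the rest of the trajectory.

The recorded process is an undiscounted MDP with $S+2$ states and horizon $H'+1$. Its values are the truncated discounted values. Dividing rewards by $H'+1\le C\bar H\log K$ gives a normalized model. Its distance is at most $C\log K$ times the original one. We use the normalized model through the proof of Proposition \ref{prop:count}.

\medskip\noindent\textbf{Perturbation.} Couple two models step by step under the same policy. The laws of the state-action trajectories are then within $d(M,M')/2$ in total variation. Hence $|J_M(\pi)-J_{M'}(\pi)|\le d(M,M')$, and the same holds for optimal values.

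\medskip\noindent\textbf{Concentration.} Let $\xi_1,\dots,\xi_n\in[0,1]$ be adapted, with conditional means $\mu_j$ and conditional variances $\varsigma_j^2$. Fix $\nu\in(0,1]$ and $y>0$. Each of the following lines holds for all partial sums at once, with probability at least $1-2e^{-y}$:
\begin{align}
&\textstyle|\sum(\xi_j-\mu_j)|\le\nu\sum\varsigma_j^2+y/\nu,\label{eq:C1}\\
&\textstyle\sum\xi_j\le2\sum\mu_j+2y\quad\text{and}\quad\sum\mu_j\le2\sum\xi_j+4y,\label{eq:C2}\\
&\textstyle|\sum(\xi_j-\mu_j)|\le\sqrt{ny}.\label{eq:C3}
\end{align}
The first is the maximal form of Freedman's inequality; see \cite{bey}. The second follows from it with $\nu=1/2$. The third is the maximal Azuma--Hoeffding inequality.

We take $y=\iota$, except in one union over the $2^S$ sets of states, where $y=S\iota$. Apart from that union, the number of applications is polynomial in $SAHK$. A large $c_2$ therefore gives the stated probabilities, and we argue on the event that all applications hold.

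\subsection{Proofs}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:main}}]
Insert Proposition \ref{prop:count} into Proposition \ref{prop:split}. By \eqref{eq:kappa}, both $m_0$ and $\kappa^2H$ are at most $\kappa^3\le27S^3(A+H)^3$. Each infimum is at least $\cB(1)$. Undoing the normalization multiplies the bound by $\bar H$ and a power of $\log K$, and adds at most $2\bar H$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:replay}}]
Write $M=(P,R)$ and $\psi=\psi(m)$. The value functions $V^*$ and $V^\pi$ refer to $M$. By \eqref{eq:kappa} and the hypothesis,
\[
\eta\le\frac1{2SH},\qquad z\ge2SH\iota,\qquad \sum_td_t^2\le\frac\psi{SA}=\frac1\eta .
\]
Sums over $i$ range over the policies computed, of which there are at most $m$. Batch $j$ occupies a deterministic set $\mathcal T_j$ of episodes, and only the last batch can be incomplete. For a complete batch let $\bar d_j$ be the average of $d_t$ over $\mathcal T_j$. Put $\epsilon_i=\max_{j\in\mathcal P(i)}\bar d_j$, with $\epsilon_1=0$. Batch $j$ belongs to $\mathcal P(i)$ for at most $\ell_j=|\mathcal T_j|$ values of $i$. Hence
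\begin{equation}\label{eq:eps}
\sum_i\epsilon_i\le\sum_td_t,\qquad\sum_i\epsilon_i^2\le\sum_td_t^2 .
\end{equation}

\noindent\textbf{1. Drift seen by one pair.} Fix $i$ and $x$. Let $\sum'$ denote a sum over the episodes of the batches in $\mathcal P(i)$. Let $n_t$ be the number of visits to $x$ in episode $t$. Let $q_t$ be its conditional mean before the policy index is drawn.

For $t\in\mathcal T_j$, let $q^{(j)}$ be the same mean computed in $M$. It does not depend on $t$, and $|q_t-q^{(j)}|\le Hd_t$. By Cauchy--Schwarz,
\[
\sum_{t\in\mathcal T_j}q_t(d_t-\bar d_j)=\sum_{t\in\mathcal T_j}(q_t-q^{(j)})(d_t-\bar d_j)\le H\sum_{t\in\mathcal T_j}d_t^2 .
\]
Therefore $\sum'q_td_t\le\epsilon_i\sum'q_t+H/\eta$.

Write $N=N_i(x)$. Applying \eqref{eq:C2} to $n_t/H$ and to $n_td_t/(3H^2)$ gives
\begin{equation}\label{eq:counts}
\sum\nolimits'q_t\le2N+4H\iota,\qquad \sum\nolimits'n_td_t\le2\sum\nolimits'q_td_t+6H^2\iota .
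\end{equation}
Since $\epsilon_i\le3H$ and $H\iota\le z/2$, these bounds combine to
\begin{equation}\label{eq:bias}
\frac1H\sum\nolimits'n_td_t\le\frac{4\epsilon_iN}H+17z .
\end{equation}

\noindent\textbf{2. Model error.} Suppose that $N\ge1$. Suppress $x$ from the notation, and put $\theta=(\epsilon_i+\eta)/H+z/N$. For a fixed $f$ with values in $[0,1]$, we have $|(P_t-P)f|\le d_t/H$ and $\Var_{P_t}(f)\le\Var_P(f)+d_t/H$. Apply \eqref{eq:C1} step by step to $f(s_{h+1})\mathbf 1\{x_h=x\}$. This gives
\[
N|(\widehat P-P)f|\le\nu N\Var_P(f)+\frac2H\sum\nolimits'n_td_t+\frac y\nu .
\]
Use this for $f=V^*_{h+1}$ with $(\nu,y)=(\eta/2,\iota)$. Use it also for all indicator functions with $(\nu,y)=(1/(2H),S\iota)$, and integrate over level sets. With \eqref{eq:bias} we obtain
\begin{align}
|(\widehat P-P)V^*_{h+1}|&\le\tfrac\eta2\Var_P(V^*_{h+1})+C\theta,\label{eq:Vstar}\\
|(\widehat P-P)f|&\le\tfrac1{2H}Pf+C\theta\qquad\text{for all }f\in[0,1]^S.\label{eq:unif}
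\end{align}
For rewards multiplied by $H$, \eqref{eq:C1} with $\nu=\eta$ gives $NH|\widehat R-R|\le\eta N+z+\sum'n_td_t$. So $|\widehat R-R|\le C\theta$.

Apply \eqref{eq:unif} to $(f-\widehat Pf)^2$ and to $(f-Pf)^2$. For every $f\in[0,1]^S$ this yields
\begin{equation}\label{eq:var}
\tfrac12\Var_P(f)-C\theta\le\Var_{\widehat P}(f)\le\tfrac32\Var_P(f)+C\theta .
\end{equation}
The constants in this step do not depend on $c_0$.

\medskip\noindent\textbf{3. Approximate optimism.} Let $\mathsf F(V)=\widehat PV+\eta\Var_{\widehat P}(V)$. On $[0,1]^S$ its partial derivatives are $\widehat P(s)[1+2\eta(V(s)-\widehat PV)]$. They are nonnegative and sum to one. Hence $\mathsf F(V)\ge\mathsf F(V')-\max_s(V'-V)(s)$.

For large $c_0$, Step 2 gives
\[
\widehat R+\mathsf F(V^*_{h+1})+c_0z/N\ge R+PV^*_{h+1}-\zeta_i/H,\qquad\zeta_i:=C(\epsilon_i+\eta).
\]
Backward induction now shows that $V_h\ge V_h^*-\zeta_i(H-h)/H$. Pairs with $Q_h(x)=1$ satisfy the inductive step trivially. In particular,
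\begin{equation}\label{eq:opt}
(v-\bar v_i)_+\le\zeta_i .
\end{equation}

\noindent\textbf{4. One-step recursion.} Suppose that $\zeta_i\le1$. Write $\pi=\pi_i$ and $Y_h=V_h-V_h^\pi+2\zeta_i\in[0,3]$. By Step 3, each of $|V_h-V^*_h|$, $|V_h-V^\pi_h|$ and $V^*_h-V^\pi_h$ is at most $\min\{1,Y_h\}$. At $x=(s,\pi_h(s))$ with $N\ge1$,
\[
Y_h(s)\le PY_{h+1}+(\widehat R-R)+(\widehat P-P)V_{h+1}+\eta\Var_{\widehat P}(V_{h+1})+c_0z/N .
\]
Split $V_{h+1}=V^*_{h+1}+(V_{h+1}-V^*_{h+1})$. Apply \eqref{eq:Vstar} to the first part. Apply \eqref{eq:unif} to the positive and negative parts of the second, and \eqref{eq:var} to the variance. Both $\Var_P(V_{h+1})$ and $\Var_P(V^*_{h+1})$ are at most $2\Var_P(V^\pi_{h+1})+2PY_{h+1}$. Since $\frac1{2H}+4\eta\le\frac3H$, we get
\begin{equation}\label{eq:rec}
Y_h(s)\le\Big(1+\frac3H\Big)PY_{h+1}+4\eta\Var_P(V^\pi_{h+1})+\frac{C(\epsilon_i+\eta)}H+\frac{Cz}{N_i(x)+z}.
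\end{equation}
Here we used $Y_h\le3$ to replace $z/N$ by a multiple of $z/(N+z)$. In this form the bound also holds when $N=0$.

\medskip\noindent\textbf{5. Paths cut off by the drift.} To sum the last term of \eqref{eq:rec}, we must compare the counts with visit probabilities in $M$. The drift may block some paths, so we first discard those.

Let $\Pb^\pi$ be the trajectory law in $M$. For a complete batch $j$, let $\bar\Pb_j^\pi$ be the average of the trajectory laws in $M_t$ over $t\in\mathcal T_j$. On a prefix $(s_0,a_0,\dots,s_h)$ of positive $\Pb^\pi$-probability, the ratio of $\bar\Pb^\pi_j$ to $\Pb^\pi$ is
\[
\frac1{\ell_j}\sum_{t\in\mathcal T_j}\prod_{g<h}\frac{P_t(s_{g+1}|x_g)}{P(s_{g+1}|x_g)} .
\]
Let $\sigma_j$ be the first $h<H$ at which this ratio is defined and below $1/2$. Set $\sigma_j=H$ if there is none. Summing over the first such prefixes gives $\bar\Pb_j^\pi(\sigma_j<H)\le\frac12\Pb^\pi(\sigma_j<H)$. The two laws are within $\bar d_j/2$ in total variation, so $\Pb^\pi(\sigma_j<H)\le\bar d_j$.

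Let $\tau_i$ be the minimum of $H$ and of the times $\sigma_j$ over complete batches $j$ with $i\in G_j$. Then
\begin{equation}\label{eq:stop}
\sum_i\Pb^{\pi_i}(\tau_i<H)\le\sum_j\ell_j\bar d_j\le\sum_td_t .
\end{equation}
Define $p_i(x)=\E^{\pi_i}\sum_{h<\tau_i}\mathbf 1\{x_h=x\}\le H$. If $i'\in G_j$ and batch $j$ is complete, then $\bar\Pb_j^{\pi_{i'}}$ gives $x$ at least $p_{i'}(x)/2$ expected visits. The sets $G_j$ with $j\in\mathcal P(i)$ partition $[i-1]$. Hence $\sum'q_t\ge\frac12\sum_{i'<i}p_{i'}(x)$.

By \eqref{eq:counts}, it follows that $z+\sum_{i'\le i}p_{i'}(x)\le6(N_i(x)+z)$. Comparison with an integral gives
\begin{equation}\label{eq:pigeon}
\sum_i\frac{p_i(x)}{N_i(x)+z}\le6\log(1+mH/z)\le6\iota .
\end{equation}

Now unroll \eqref{eq:rec} under $\Pb^{\pi_i}$ up to the stopping time $\tau_i$. We have $(1+3/H)^H\le e^3$, $Y_H=2\zeta_i$ and $Y_h\le3$. By the law of total variance, the terms $\Var_P(V^\pi_{h+1})$ have expected sum at most $1$. Thus
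\[
(\bar v_i-J_M(\pi_i))_+\le C\Big(\epsilon_i+\eta+\Pb^{\pi_i}(\tau_i<H)+z\sum_x\frac{p_i(x)}{N_i(x)+z}\Big).
\]
This also holds when $\zeta_i>1$, since the left side is at most $1$. Sum over $i$ using \eqref{eq:eps}, \eqref{eq:stop} and \eqref{eq:pigeon}. As $\eta m=\psi$ and $SAz=\iota\psi$,
\begin{equation}\label{eq:sum}
\sum_i(\bar v_i-J_M(\pi_i))_+\le C\Big(\sum_td_t+\iota^2\psi\Big).
\end{equation}

\noindent\textbf{6. From policies to episodes.} Let $i(t)$ be the index played in episode $t$. Each index lies in at most one set $G_j$ of each size, hence in at most $D$ of those used. Suppose that $f_i\in[0,1]$ is determined when $\pi_i$ is computed. Then \eqref{eq:C2} gives
\[
\sum_tf_{i(t)}\le2D\sum_if_i+2\iota .
\]
For (a), take $f_i=(v-\bar v_i)_+^2$ and use \eqref{eq:opt}, \eqref{eq:eps} and $\eta^2m=SA\le\psi/\kappa$. For (b), take $f_i=(v-\bar v_i)_+$. For (c), take $f_i=(\bar v_i-J_M(\pi_i))_+$ and use \eqref{eq:sum}. It remains to add $\sum_{t\le n'}(J_M(\pi_{i(t)})-X_t)\le\sum_td_t+\sqrt{m\iota}$, which follows from \eqref{eq:C3}. All three claims hold for large $c_1$.
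\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:split}}]
Let $v_{t,j}$ be the optimal value in episode $(t,j)$, and let $v_I$ be that of $M_I$. The \emph{tenure} of an incumbent on $J$ is the interval $[t_0,t_1]$ of rounds in which it plays. Tenures are disjoint, and each node has at most one.

Fix a tenure and condition on the history before $t_0$. The \emph{candidates} are the nodes $I\subseteq J$ that begin at or after $t_0$. Sample in advance the incumbent's run to the end of $J$. For every candidate, also sample a complete run of its challenger on its lane.

The models are fixed, and each copy of $\texttt{Replay}$ uses only its own data. These runs can therefore be taken independent of each other and of the launch coins. The algorithm merely reveals parts of them. Let $\mathcal W$ be the set of candidates that would win if launched and given until the end of $I$. This set is independent of the coins.

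By \eqref{eq:C3}, on every prefix of a candidate $I$, both the incumbent and the challenger on $I$ satisfy
\begin{equation}\label{eq:az}
\sum_t(X_{t,j}-v_{t,j})\le\sqrt{|I|\iota}\le\lambda\psi_I/2
\end{equation}
on their respective lanes $j$.

\medskip\noindent\textbf{1. The incumbent of a calm node is not dismissed.} Let $J$ be calm. Proposition \ref{prop:replay}(c) with $M=M_J$ rules out the second dismissal condition. If $I\in\mathcal W$ uses lane $j$, then \eqref{eq:az} gives
\[
\frac\lambda2\psi_I\le\sum_{t\in I}(v_{t,j}-U_t)\le\sum_{t\in I}\big[(v_J-U_t)_++|v_{t,j}-v_J|\big].
\]
Candidates on one lane are disjoint. By Proposition \ref{prop:replay}(b) and calmness, their right sides sum to at most $2\lambda\psi_J$. Hence $\sum_{I\in\mathcal W}\psi_I/\psi_J\le4D$. By \eqref{eq:C2}, at most $8D+2\iota\le10\iota$ members of $\mathcal W$ are launched. This rules out the first condition.

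Every node with a tenure is thus a root or a half of a node that is not calm. The roots have distinct lengths. Therefore
\begin{equation}\label{eq:ten}
\sum_{J\text{ with a tenure}}\psi_J\le4\sqrt{SAK}+\sqrt2\,\Phi_1 .
\end{equation}

\noindent\textbf{2. Underestimation is detected.} Now let $J$ be arbitrary. Put $Z=[t_0,t_1)$ and $g_t=v_{t,0}-U_t\le1$. Call a node $I\subseteq Z$ \emph{heavy} if $\sum_{t\in I}g_t\ge4\lambda\psi_I$.

We claim that every calm heavy node $I$ lies in $\mathcal W$. Proposition \ref{prop:replay}(b,c) gives $\sum(v_I-X_{t,j})\le2\lambda\psi_I$ on every prefix of its challenger's run. Calmness and \eqref{eq:az} give $\sum(X_{t,0}-v_I)\le\lambda\psi_I$ on the same prefixes. So the challenger is not dropped. Moreover,
\[
\sum_{t\in I}(X_{t,j}-U_t)\ge\sum_{t\in I}g_t-\psi_I-2\lambda\psi_I\ge\lambda\psi_I ,
\]
which proves the claim.

Condition on the sampled runs, and order $\mathcal W$ by right endpoint. The members contained in $Z$ form a prefix of this order. At most $10\iota$ of them were launched, since there was no dismissal before $t_1$. Inequality \eqref{eq:C2} holds for all prefixes, so
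\begin{equation}\label{eq:heavy}
\sum_{I\text{ calm and heavy}}\psi_I\le24\iota\,\psi_J .
\end{equation}

\noindent\textbf{3. Regret on lane 0.} Let $\Phi_1(Z)$ and $\Phi_2(Z)$ be the parts of $\Phi_1$ and $\Phi_2$ due to nodes contained in $Z$. Among the maximal nodes in $Z$ there are at most two of each length. Their total weight is at most $7\psi_J$, and they leave fewer than $2m_0$ rounds uncovered.

Starting from these nodes, repeatedly halve every heavy node that is not a leaf. Each resulting piece that is not heavy is either maximal or a half of a heavy node. By \eqref{eq:heavy}, such pieces contribute to $\sum_{t\in Z}g_t$ at most
\[
4\lambda\Big(7\psi_J+\sqrt2\sum_{I\text{ heavy}}\psi_I\Big)\le C\lambda\big(\iota\psi_J+\Phi_1(Z)\big).
\]

Let $F$ consist of the uncovered rounds and the rounds of the heavy leaves. A regular leaf is calm, by Cauchy--Schwarz and \eqref{eq:kappa}. Since $m_0/\kappa=\psi(m_0)$, \eqref{eq:heavy} gives
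\[
|F|/\kappa\le26\iota\psi_J+\Phi_2(Z).
\]
If $J$ is not regular, we use $\sum_{t\in F}g_t\le|F|$. If $J$ is regular, Proposition \ref{prop:replay}(a) gives
\[
\sum_{t\in Z}(g_t)_+^2\le2\sum_{t\in Z}(v_J-U_t)_+^2+2\sum_{t\in Z}(v_{t,0}-v_J)^2\le4\lambda\psi_J/\kappa .
\]
The inequality $g\le1/\kappa+\kappa g_+^2$ then yields $\sum_{t\in F}g_t\le|F|/\kappa+4\lambda\psi_J$.

There was no dismissal before $t_1$, so $\sum_{t\in Z}(U_t-X_{t,0})\le\lambda\psi_J$. Round $t_1$ costs at most $1$. If $J$ is a dismissed leaf, it is not calm, hence not regular, and its remaining rounds cost at most $m_0=\kappa\psi_J$.

Sum these bounds over the disjoint tenures and use \eqref{eq:ten}. Over all rounds covered by roots,
\begin{equation}\label{eq:lane0}
\sum_t(v_{t,0}-X_{t,0})\le C\lambda\iota\big(\sqrt{SAK}+\Phi_1+\kappa\Phi_2\big).
\end{equation}

\noindent\textbf{4. The other lanes.} For $j\ge1$, write
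\[
v_{t,j}-X_{t,j}=(v_{t,0}-X_{t,0})+(v_{t,j}-v_{t,0})+(X_{t,0}-X_{t,j}).
\]
The middle terms sum to at most $\omega(j)\le D\cB(1)$. For the last terms we separate idle rounds from rounds with a challenger.

Whether lane $j$ is idle is known at the start of the round, and an idle lane uses the same policy as lane $0$. By \eqref{eq:C3}, idle rounds contribute at most $\omega(j)+2\sqrt{K\iota}$.

A challenger launched on $I$ contributes at most $3\lambda\psi_I+1$, by the dropping rule. In one tenure, $\sum_{I\subseteq J}(\psi_I/\psi_J)^2\le D$. So by \eqref{eq:C2} the launched nodes have total weight at most $4\iota\psi_J$.

Add these bounds over the lanes, using \eqref{eq:ten} and \eqref{eq:lane0}. At most $D(m_0+1)$ episodes lie outside the roots. Replacing realized returns by policy values costs at most $\sqrt{K\iota}$, by \eqref{eq:C3}. Since $D\lambda\iota\le c_1\iota^5$, the proposition follows.
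\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:count}}]
We use two facts. First, take disjoint blocks of $u$ consecutive episodes, and let $\widetilde M_k$ be the average model on the block containing $k$. The distance $d$ comes from a norm, so convexity gives
\begin{equation}\label{eq:block}
\sum_kd(M_{(k)},\widetilde M_k)\le\frac2u\sum_{1\le u'<u}\omega(u')\le2\cB(u).
\end{equation}
Second, let $\varphi$ be nonnegative and nonincreasing. Considering $w\le u$ and $w\ge u$ separately shows that
\begin{equation}\label{eq:minmax}
\min\{\varphi(u),\cB(u)\}\le\inf_{w\ge1}\{\varphi(w)+\cB(w)\}.
\end{equation}

Fix one of the at most $D$ node lengths $m$. The nodes of this length have total weight at most $K\sqrt{SA}/(D\sqrt m)$.

\medskip\noindent\textbf{1. Regular nodes that are not calm.} Each such node has $\psi_I<\sum_kd(M_{(k)},M_I)$. By \eqref{eq:block}, their total weight is at most $\min\{K\sqrt{SA/(Dm)},\,2\cB(Dm)\}$. Apply \eqref{eq:minmax} and sum over $m$ to get the bound on $\Phi_1$.

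\medskip\noindent\textbf{2. Nodes that are not regular.} Cut each node into blocks of $u=D\,2^{\lfloor\frac34\log_2m\rfloor}$ episodes. Let $a_I$ be the sum of $d(M_{(k)},\widetilde M_k)$ over the episodes of $I$. Let $e_I$ be the sum of the distances between consecutive block averages in $I$. Then
\[
\sum_Ia_I\le2\cB(u),\qquad\sum_Ie_I\le\omega(u)/u .
\]
Every block average in $I$ is within $e_I$ of $M_I$. Since $d\le3H$,
\[
\sum_kd(M_{(k)},M_I)^2\le6Ha_I+2Dm\,e_I^2 .
\]
If $I$ is not regular, one of the two terms on the right exceeds $\psi_I/(2D\kappa)$. Hence
\[
\psi_I<12D\kappa Ha_I\qquad\text{or}\qquad\psi_I<2D\sqrt{\kappa m\psi_I}\;e_I\le4\kappa u\,e_I .
\]
The last step uses $SA\le\kappa$ and $Dm^{3/4}\le2u$. The total weight of these nodes is therefore at most $28D\kappa H\cB(u)$. It is also at most $\sqrt{SA}\,Ku^{-2/3}$, because $u^{2/3}\le D\sqrt m$. Apply \eqref{eq:minmax} and sum over $m$.
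\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:upper}}]
If $\mathfrak r(\Delta)=K$, the bound is trivial. Otherwise $b<1$. The possible schedules are disjoint, and there are at least $T/(2K)$ of them. Assumption \ref{ass} thus gives $\E\,\omega(u)\le2(u\Delta)^\alpha B=2Kbu^\alpha$ for $u<K$.

By subadditivity and binary expansion, $\cB(w)$ is at most the sum of $\omega(2^j)$ over $2^j\le\min\{w,K-1\}$. Hence $\E\,\cB(w)\le2DKbw^\alpha$.

Apply Theorem \ref{thm:main} conditionally on the schedule, and take expectations. In $\Reg_{\rm main}$ choose $w=(\sqrt{SA}/b)^{2/(2\alpha+1)}$. In $\Reg_{\rm rem}$ choose $w=b^{-3/(3\alpha+2)}$. The failure event contributes at most $\bar H$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem \ref{thm:lower}}]
\textbf{1. Construction.} Fix an integer $n\ge SA$. Put $\epsilon=\frac1{10}\sqrt{SA/n}$ and $p=1/\bar H$. There are $S-2$ decision states, and the initial state is uniform among them. There are also two absorbing states. The good one pays $1$ per step, and all other rewards are $0$.

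From a decision state $s$, every action stays at $s$ with probability $1-p$ and is absorbed otherwise. Given absorption under action $a$, the good state is reached with probability $\frac12+\epsilon\mathbf 1\{a=a^*(s)\}$.

Cut $[T]$ into blocks of length $n\Delta$. Draw $a^*(s)$ uniformly and independently for each block and each state. Any two of these models are within distance $2\epsilon$. So for every draw, the left side of \eqref{eq:ass} is at most
\begin{equation}\label{eq:feas}
2\epsilon K\min\{1,\ell/(n\Delta)\}\le2\epsilon K\big(\ell/(n\Delta)\big)^\alpha .
\end{equation}

\noindent\textbf{2. The best action cannot be found.} Condition on the schedule. Each block contains at most $n$ episodes. Fix an episode $k$ and a state $s$. Condition on all hidden actions except $a^*(s)$ in the block of $k$.

Let $\Pb_a$ be the law of the history before episode $k$ when $a^*(s)=a$. Let $\Pb_0$ be its law when $s$ has no favored action in that block. Each play of $(s,a)$ in the block contributes $-\frac p2\log(1-4\epsilon^2)\le4p\epsilon^2$ to $\mathrm{KL}(\Pb_0\|\Pb_a)$. An episode spends at most $1/(p(S-2))$ expected steps at $s$. Thus
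\[
\frac1A\sum_a\mathrm{KL}(\Pb_0\|\Pb_a)\le\frac{4\epsilon^2n}{A(S-2)}\le\frac18 .
\]
By the inequalities of Pinsker and Jensen, $\E\,\pi^k_h(a^*(s)|s)\le\frac1A+\frac14\le\frac34$ for every step $h$.

\medskip\noindent\textbf{3. Regret per episode.} Absorption occurs at step $h$ with probability $p(1-p)^h$, whatever the policy. The expected regret of episode $k$ is therefore at least
\[
\frac\epsilon4\sum_{h=0}^{H-1}p(1-p)^h\sum_{g=h+1}^{H-1}\gamma^g=\frac\epsilon4\sum_{g=1}^{H-1}\gamma^g\big(1-(1-p)^g\big)\ge\frac{\epsilon\bar H}{128}.
\]
For the last step, keep the terms with $g<\bar H$. As $\bar H\ge2$, they satisfy $\gamma^g\ge1/4$ and $1-(1-p)^g\ge pg/2$.

\medskip\noindent\textbf{4. Choice of $n$.} Take $n=\lceil\max\{SA,(\sqrt{SA}/b)^{2/(2\alpha+1)}\}\rceil$. Then $2\epsilon\le bn^\alpha$, so \eqref{eq:feas} is at most $\ell^\alpha B$. Some draw has expected regret at least
\[
c\,\bar HK\min\big\{1,\ (SA)^{\frac\alpha{2\alpha+1}}b^{\frac1{2\alpha+1}}\big\}.
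\]
Alternatively, use a single block for all of $[T]$, with $n=\max\{SA,K\}$. The environment is then stationary, and Steps 2 and 3 give regret at least $c\bar H\min\{K,\sqrt{SAK}\}$. The larger of the two bounds is at least $c\bar H\mathfrak r(\Delta)$.
\end{proof}

\begin{proof}[\textbf{Proof of Proposition \ref{prop:sw}}]
Let $\vartheta=\beta/\sqrt w$ and $q=\lfloor B/2\rfloor$. Then $q\ge B/4\ge8\beta^2$.

\medskip\noindent\textbf{1. Long windows.} Let action 1 pay $1/2$. Let action 2 pay $1$, except in the first $q$ episodes in which the rule plays it, where it pays $0$. The rule is deterministic, so these episodes can be fixed before play. The environment differs from a constant one in at most $q$ episodes. Hence $\omega(u)\le2q\le B$ for all $u$.

The index of action 1 is always at least $1/2$. Up to its $q$th play, action 2 is therefore chosen only when $1+N(2)\le4\beta^2$. In that period, any $w$ consecutive episodes contain at most $4\beta^2$ plays of action 2. The $q$th play thus comes no earlier than episode
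\[
w\big(q/(4\beta^2)-1\big)\ge B/(32\vartheta^2).
\]
Every episode until then has regret $1/2$. So $\Reg\ge\frac12\min\{K,B/(32\vartheta^2)\}$. This proves the claim if $\vartheta\le(B/K)^{1/3}$. It also does if $w>K/2$, because $B/(32\vartheta^2)\ge w$.

\medskip\noindent\textbf{2. Short windows.} In the remaining case, let action 1 always pay $g=\min\{1,\vartheta\}\ge(B/K)^{1/3}$, and let action 2 always pay $0$. Suppose that a full window has $N(2)<w/10$. Then the index of action 2 exceeds $\sqrt5\,\vartheta$. The index of action 1 is at most $(1+1/\sqrt{0.9})\vartheta<\sqrt5\,\vartheta$, so action 2 is played.

It follows that any $2w$ consecutive episodes contain at least $w/10$ plays of action 2. Since $w\le K/2$, we obtain
\[
\Reg\ge g\,\frac w{10}\Big\lfloor\frac K{2w}\Big\rfloor\ge\frac{gK}{40}\ge\frac{B^{1/3}K^{2/3}}{40}.\qedhere
\]
\end{proof}

\end{document}
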